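# How Old Can Replay Be? Sharp Minimax Laws for Age-Limited Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that has left deployment may still generate training labels. We determine how the cost of this feedback grows with the age of the predictors in use. A learner faces one of $K$ thresholds for $T$ rounds. Each label is audited with probability $\rho>0$, and otherwise an adversary samples it from a past predictor whose expected age is at most a known $D$. The dependence on $D$ was open. For $D\le K^{1/2-\varepsilon}$ and all $T$ and $\rho$, we show that the age bound acts as a cap on the horizon. Up to constants depending on $\varepsilon$, the minimax loss is the known rate formula for unrestricted replay, evaluated at $\min\{T,\ D\log K/(\rho\log 2D)\}$. At $\rho=1/2$, the long-horizon loss is therefore $\Theta_\varepsilon((D/\log 2D)^{2/3}\log K)$. The age bound must hold on each round: at $\rho=1/2$ and $K=T^3$, bounding only the time average of the age by two raises the loss from $\Theta(\log T)$ to $\Theta(T^{2/5}(\log T)^{1/5})$. Finally, for $\rho\le1/10$ and $N\ge\rho^{-8}$, the worst proper minimax loss over classes of size $N$ is $\Theta(\min\{T,(D/\rho+1/\rho^2)\log N\})$.

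## 1 Introduction

Self-training uses earlier models to label data for later ones (Xie et al., 2020), and repeated training on generated data can degrade a model (Shumailov et al., 2024). A natural safeguard is to retire old label generators. Retirement is rarely immediate, so its value depends on how much delay a learner can tolerate. *How does the cost of self-generated supervision grow with the age of the models that supply it?*

Dmitriev et al. (2026) formalized learning against an adversary that replays the learner's earlier hypotheses. Anonymous (2026) added stochastic predictors and independent audits of rate $\rho$, and proved two sharp laws for $K$ thresholds. The first covers unrestricted replay over horizons $T\le K^{1/2-\varepsilon}$, where the loss at $\rho=1/2$ grows as $T^{2/3}(\log K)^{1/3}$. The second says that a fixed bound $D$ on the expected age of the replayed predictor reduces the loss to order $\min\{T,(\log K)/\rho\}$. Their upper and lower bounds for the second law differ by a factor $1+(1-\rho)D$, and they leave growing $D$ unresolved.

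We close this gap for $D\le K^{1/2-\varepsilon}$, and neither earlier bound is tight. The adversary needs two recent predictors that disagree confidently on an unresolved input. Such pairs expire, so it must keep inducing new ones. A careful learner makes each renewal reveal $\Omega(\log D)$ bits about the target. Our three contributions follow.

1. **A sharp law in the age bound.** For $D\le K^{1/2-\varepsilon}$, we give matching bounds at every horizon and positive audit rate, for proper and improper learners (Theorem 3.1). At long horizons and $\rho$ bounded below $1/2$, the earlier upper bound improves by a factor of order $\log 2D$ and no more. At $\rho=1/2$, its factor $D$ becomes $(D/\log 2D)^{2/3}$.

2. **Weaker age guarantees have a polynomial cost.** Suppose the age is bounded only on average over time. For $\log K\le T\le K^{1/2-\varepsilon}$ and $D\ge2$, we obtain a sharp law with exponent $2/5$ at $\rho=1/2$. For fixed $\rho<1/2$, we obtain exponent $1/2$ up to a logarithmic factor (Theorem 4.1). At $\rho=1/2$, no single learner attains the minimax rate for all age bounds (Corollary 4.2).

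3. **The worst-case cost of proper prediction.** For general classes of size $N$, we improve the known proper bound $O(D\rho^{-2}\log N)$ to $O((D/\rho+\rho^{-2})\log N)$. An explicit class shows that both terms are necessary at long horizons when $\rho\le1/10$ and $N\ge\rho^{-8}$ (Theorem 5.1).

## 2 Model and Learning Objective

**Predictions and feedback.** We use the protocol of Anonymous (2026). A target $h^*$ in a finite binary class $\mathcal H$ is fixed in advance. On round $t$, the learner submits a score function $p_t:\mathcal X\to[0,1]$. A proper learner submits $p_t(x)=\mathbb E_{h\sim Q_t}h(x)$ for a distribution $Q_t$ on $\mathcal H$, and an improper learner may submit any function.

The adversary knows the target, the history and $p_t$, but not the learner's seed. It chooses a query $x_t$ and a distribution $\lambda_t$ on earlier rounds, and draws a source $S_t\sim\lambda_t$. With independent probability $\rho\in(0,1]$, the round is audited and $Y_t=y_t^*:=h^*(x_t)$. Otherwise $Y_t\sim\mathrm{Bern}(p_{S_t}(x_t))$. Round one is always truthful. The learner sees only $(x_t,Y_t)$. Its loss is $L_T=\sum_{t\le T}\ell_t$, where $\ell_t=|p_t(x_t)-y_t^*|$.

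The threshold class consists of $h_a(x)=\mathbf 1\{x\ge a\}$ for $a\in[K]$, on $\mathcal X=[K-1]$. Its proper scores are the nondecreasing ones. We assume $K\ge3$ and write $s=\log K$, using natural logarithms.

**Age.** The age on round $t\ge2$ is
$$\mathsf a_t=\sum_{u<t}\lambda_t(u)(t-u).$$
An adversary has *age bound* $D\ge1$ if $\mathsf a_t\le D$ almost surely on every round. Let $\mathcal R_T(\mathcal H,\rho;D)$ be the proper minimax value of $\mathbb EL_T$ against these adversaries, with all parameters known. For thresholds we write $\mathcal R_T(K,\rho;D)$, and a superscript "imp" allows improper learners. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on their subscripts.

**The rate function.** For $n,s>0$, with division by zero read as $+\infty$, put
$$r_\rho(n,s)=\min\Big\{n,\ \ (1-2\rho)_+\,n+n^{2/3}s^{1/3},\ \ \frac{s}{(2\rho-1)_+^2}\Big\}.\tag{1}$$
This function is nondecreasing in both arguments, and $r_\rho(cn,cs)=c\,r_\rho(n,s)$. We use two earlier results.

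**Fact 2.1** (Anonymous, 2026, Corollary M.4 and Lemma J.2). *For all $K\ge3$, $T\ge1$ and $\rho\in(0,1]$:*

*(a) Some proper threshold learner has $\mathbb EL_T\lesssim r_\rho(T,\log K)$ against every target and adversary.*

*(b) For every improper learner, some target and some adversary with $S_t=t-1$ force $\mathbb EL_T\gtrsim\min\{T,(\log K)/\rho\}$.*

## 3 The Cost of Old Predictors

### 3.1 Sharp Minimax Law

**Theorem 3.1** (An age bound caps the horizon). *Fix $\varepsilon\in(0,1/2)$ and define*
$$T_D=\frac{D\log K}{\rho\log(2D)}.$$
*Uniformly over $K\ge3$, $T\ge1$, $\rho\in(0,1]$ and $1\le D\le K^{1/2-\varepsilon}$,*
$$\mathcal R_T(K,\rho;D)\ \asymp_\varepsilon\ \mathcal R_T^{\rm imp}(K,\rho;D)\ \asymp_\varepsilon\ r_\rho\big(\min\{T,T_D\},\ \log K\big).$$

Remark 3.1 (**Rate regimes**). For $T\ge T_D$, the theorem gives the following orders. It also covers the transitions between them.

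| Audit rate | Minimax loss |
|---|---|
| $\rho\le 1/2-\delta$, with $\delta>0$ fixed | $D\log K/(\rho\log 2D)$ |
| $\rho=1/2$ | $(D/\log 2D)^{2/3}\log K$ |
| $\rho>1/2$ | $\min\{(D/\log 2D)^{2/3},(2\rho-1)^{-2}\}\log K$ |

The two laws of Anonymous (2026) are the ends of this formula. For constant $D$, it has order $\min\{T,(\log K)/\rho\}$, as in their Theorem 4.1. For $D=T\le K^{1/2-\varepsilon}$, the age bound is vacuous and the formula has order $r_\rho(T,\log K)$, as in their Theorem 3.1. Applying that theorem to the first $D$ rounds gives a lower bound with effective horizon $D$. The true effective horizon is longer by a factor $\log K/(\rho\log 2D)$.

### 3.2 Why This Law Appears

**Confident reversals are rare.** Our learners keep weights on the hypotheses. A *swing* occurs when some set of hypotheses rises from weight at most $\theta$ to weight at least $1/2$. The adversary can attempt this on many sets and at many times. Even so, Lemma A.1 bounds the expected number of successive swings by $O(\log K/\log(1/\theta))$. We take $\theta=D^{-\Omega(1)}$ and design learners that pay for old predictors only in proportion to this count.

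The first learner moves its cutoff in small quantile steps. Each change of direction is a swing, and a run in one direction makes only $O(1)$ expected moves beyond the target.

**Proposition 3.2** (Small quantile steps). *For $1\le D\le K$ and all $T,\rho$, a proper threshold learner satisfies $\mathbb EL_T\lesssim T_D$ under age bound $D$.*

Near $\rho=1/2$, it is cheaper to keep scores in $[\alpha,1-\alpha]$ for $O(D)$ rounds after each swing.

**Proposition 3.3** (Clipping after swings). *Let $D,M\ge1$ and $0<\alpha\le2^{-8}$, with $\alpha\ge8(1-2\rho)_+$. Under age bound $D$, a proper threshold learner satisfies*
$$\mathbb EL_T\lesssim\Big(\frac M{\alpha^2}+\frac{\alpha D}{\log(M/\alpha)}\Big)\log K.$$
*If $\rho=1/2$ and the age exceeds $D$ on at most $U$ rounds in expectation, the same learner satisfies this bound with $\log K+\alpha^2U$ in place of $\log K$.*

**The misleading pair can be renewed.** The lower bound runs about $\log K/\log D$ phases. Each phase induces a new pair of predictors and then hides target bits behind it. When audits are rare, mass $O(\rho)$ on the pair cancels the audit signal, and the remaining mass goes to the newest predictor. A pair therefore remains usable for order $D/\rho$ rounds. For use in Section 4, we also count the rounds on which old predictors are needed.

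**Proposition 3.4** (Renewal lower bound). *Under the assumptions of Theorem 3.1, let $U>0$. For every improper learner, there are a target and an adversary with age bound $D$, using $S_t=t-1$ on all but at most $U$ rounds $t\ge2$, such that*
$$\mathbb EL_T\gtrsim_\varepsilon\min\big\{U,\ r_\rho(\min\{T,T_D\},\log K)\big\}.$$

Appendices B and C prove these propositions.

*Proof of Theorem 3.1.* Proposition 3.4 with $U=T$ gives the lower bound. Fact 2.1(a) gives the upper bound when $T\le T_D$. Otherwise, we bound the value by each of the three terms of $r_\rho(T_D,s)$. Proposition 3.2 gives the first, and Fact 2.1(a) gives the third.

Put $n=T_D/s$ and $\delta=(1-2\rho)_+$, so that the second term is $s(\delta n+n^{2/3})$. If $\delta>2^{-12}$ or $n<2^{27}$, it is at least a constant times the first. Otherwise apply Proposition 3.3 with
$$\alpha=8\delta+n^{-1/3}\le2^{-8},\qquad M=\alpha^3n\ge1.$$
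Then $M/\alpha^2=\alpha n$ and $M/\alpha\ge n^{1/3}$. Since $n\ge\sqrt D/2$, we have $\log 2D\le3\log n$, and hence $D/\log(M/\alpha)\le9n$. The loss is $O(\alpha ns)$, as required. ∎

## 4 Can the Age Bound Be Weakened?

### 4.1 Bounding Age on Average over Time

Let $\overline{\mathcal R}_T(K,\rho;D)$ be the minimax value when the adversary need only satisfy $\sum_{t=2}^T\mathsf a_t\le DT$ almost surely.

**Theorem 4.1** (Time-averaged age). *Fix $\varepsilon\in(0,1/2)$. Let $D\ge2$ and $\log K\le T\le K^{1/2-\varepsilon}$, and put $y=DT/\log K$. For both proper and improper learners,*
$$\overline{\mathcal R}_T(K,\tfrac12;D)\asymp_\varepsilon\min\Big\{T^{2/3}(\log K)^{1/3},\ \Big(\frac{DT}{\log y}\Big)^{2/5}(\log K)^{3/5}\Big\}.$$
*For fixed $\rho\in(0,1/2)$,*
$$\min\Big\{T,\sqrt{\frac{DT\log K}{\log y}}\Big\}\lesssim_{\varepsilon,\rho}\overline{\mathcal R}_T(K,\rho;D)\lesssim_\rho\min\big\{T,\sqrt{DT\log K}\big\}.$$

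Remark 4.1 (**Where the exponent comes from**). Ignore logarithms and take $\rho=1/2$. Spending $m$ rounds to induce a pair needs only age one. The pair then hides a bit for $m^{2/3}$ rounds, each at age $m$. Thus a total age of $m^{5/3}$ buys loss $m^{2/3}$, and a budget of order $T$ buys loss $T^{2/5}$.

### 4.2 Not Knowing the Bound

**Corollary 4.2** (No simultaneous optimality). *Fix $\varepsilon\in(0,1/2)$. Let $\rho=1/2$ and $13\log K\le D\le\min\{T,K^{1/2-\varepsilon}\}$. Suppose a possibly improper learner has worst-case expected loss at most $A$ under age bound one. Then its worst-case expected loss under age bound $D$ is*
$$\Omega_\varepsilon\big(\min\{D,\ D^2(\log K)/A^2\}\big).$$

Remark 4.2 (**The cost of assuming fresh sources**). Take $D=K^{1/4}$ with $K$ large and $T\ge D$. A learner with the optimal loss $O(\log K)$ at age one loses $\Omega(D)$ at age $D$. A learner that knows $D$ loses only $O(D^{2/3}(\log D)^{1/3})$. Appendix D proves both results of this section.

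## 5 The Cost of Proper Prediction

For a class of size $N$, Anonymous (2026) obtains proper loss $O(D\rho^{-1}\log N)$ if the class is closed under weighted majority, and $O(D\rho^{-2}\log N)$ in general (their Theorems J.3 and K.1). We determine how far the general bound can be improved. Let $\mathcal U_N$ be the class whose inputs are the subsets $x\subseteq[N]$ and whose hypotheses are $h_a(x)=\mathbf 1\{a\in x\}$ for $a\in[N]$.

**Theorem 5.1** (Worst-case proper rate). *For every class $\mathcal H$ of size $N\ge2$, all $T,D\ge1$ and all $\rho\in(0,1]$,*
$$\mathcal R_T(\mathcal H,\rho;D)\lesssim\min\Big\{T,\ \Big(\frac D\rho+\frac1{\rho^2}\Big)\log N\Big\}.$$
*If $\rho\le1/10$ and $N\ge\rho^{-8}$, the reverse inequality holds for $\mathcal H=\mathcal U_N$, up to a universal constant.*

Remark 5.1 (**Two separate obstructions**). A proper learner for $\mathcal U_N$ must spread its mass to avoid losing on singleton queries. Its replayed labels are then noisy, which costs $\rho^{-2}$ per bit. It must also move a constant fraction of its mass for every few bits it learns, which costs $D/\rho$ per bit. The logarithmic saving of Theorem 3.1 is therefore unavailable.

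The first obstruction uses only $S_t=t-1$, so it persists when sources are revealed. Hence majority closure cannot be dropped from the proper guarantees in Theorems E.1 and J.3 of Anonymous (2026). Appendix E gives the proof.

## 6 Related Work

**Replay.** Dmitriev et al. (2026) identified the basic trap, an unresolved input on which both labels have been predicted. The closest work is Anonymous (2026), and we build on several of its tools. Each of our lower-bound phases adapts its two-clock construction with decoy queries (Appendices O and V there) and its comparison on audit-free stages (Appendix W). Clipping, waiting periods and centered feedback also come from that paper. Our additions are the swing count, the learners based on it, the renewal of pairs within an age budget, and the results of Sections 4 and 5.

**Unequal costs.** Accepting many cheap errors to avoid a few expensive ones is a classical idea in mistake-bound learning (Helmbold et al., 2000) and in asymmetric binary search (Efraimidis, 2010). It motivates our quantile steps. Here the learner cannot see whether a step was the expensive kind, and must infer even the direction of its errors from replayed labels.

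**Proper and lazy learning.** Singleton queries are a standard obstruction to deterministic proper learning (Angluin, 1988; see also Braverman et al., 2026). With truthful labels, randomization removes this obstruction (Hanneke et al., 2021; Chase & Mehalel, 2026). Theorem 5.1 measures the cost of that randomization under replay. Our weights follow the multiplicative method of Littlestone & Warmuth (1994). Changing the deployed action less often than the internal state is in the spirit of the lazy algorithms of Kalai & Vempala (2005).

## 7 Conclusion

For thresholds with $D\le K^{1/2-\varepsilon}$, limiting the age of replay has the same effect on the rate formula as stopping after $D\log K/(\rho\log 2D)$ rounds. At $\rho=1/2$, this guarantee degrades polynomially if the limit holds only on average or is unknown. We have not determined the rate for larger $D$, the factor $\sqrt{\log y}$ in Theorem 4.1, or the worst-case improper rate over general classes at small $\rho$.

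---

## A Weights and Swings

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $v$ reaches $v'$ with probability at most $v/v'$.

### A.1 Multiplicative updates

Let $|\mathcal H|=N$, and let $w_1$ be uniform. After round $t$, the learner multiplies the weights of hypotheses with $h(x_t)=1$ by some $\Lambda_t>0$ and normalizes. Skipping an update means $\Lambda_t=1$. Define
$$q_t(x)=w_t\{h:h(x)=1\},\quad e_t=|q_t(x_t)-y_t^*|,\quad Z_t(h)=\frac{w_t(h)}{w_t(h^*)},\quad Z_t=\sum_hZ_t(h).$$
The update multiplies $Z_t(h)$ by $\xi_t=\Lambda_t^{1-2y_t^*}$ if $h$ is wrong at $x_t$, and leaves it unchanged otherwise. Thus $Z_{t+1}/Z_t=1-e_t+e_t\xi_t$.

Let $\mathbb E_t$ condition on the target, the past, $x_t$ and $\lambda_t$, but not on $S_t$. Since $Z_1=N$, $Z_{T+1}\ge1$ and $\log(1+v)\le v$,
$$\mathbb E\sum_te_t\,(1-\mathbb E_t\xi_t)\le\log N.\tag{2}$$
We use two kinds of update.

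**Pair updates.** After seeing $x_t$, choose $0<\pi_0<\pi_1<1$ without using $Y_t$. Set $\Lambda_t=(P_1(Y_t)/P_0(Y_t))^{1/4}$, where $P_i=\mathrm{Bern}(\pi_i)$. The *gain* of the pair is
$$g_t=1-\sqrt{\pi_0\pi_1}-\sqrt{(1-\pi_0)(1-\pi_1)}\ \ge\ \tfrac12\max\{(\pi_1-\pi_0)^2,\ (\sqrt{\pi_1}-\sqrt{\pi_0})^2\}.$$
A skipped update has $g_t=0$.

The pair is *valid* if $\mathbb E_tY_t\le\pi_0$ when $y_t^*=0$, and $\mathbb E_tY_t\ge\pi_1$ when $y_t^*=1$. A valid pair satisfies $\mathbb E_t\xi_t^2\le1-g_t$. Indeed, for $y_t^*=0$, the variable $\xi_t^2=\sqrt{P_1(Y_t)/P_0(Y_t)}$ increases with $Y_t$ and has mean $1-g_t$ under $P_0$. The other label is symmetric. To allow invalid pairs, put
$$\kappa_t=(\mathbb E_t\xi_t^2-1+g_t)_+,\qquad\kappa=\mathbb E\sum_t\kappa_t.$$
Since $\xi\le(1+\xi^2)/2$, inequality (2) gives
$$\mathbb E\sum_tg_te_t\le2\log N+\kappa.\tag{3}$$

**Centered updates.** For $t\ge2$ and $\eta\in(0,1]$, set $\Lambda_t=e^{\eta\zeta_t}$, where $\zeta_t=Y_t-(1-\rho)p_t(x_t)-\rho/2\in[-1,1]$. Let
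$$\beta_t=\Big|\sum_{u<t}\lambda_t(u)p_u(x_t)-p_t(x_t)\Big|.$$
The conditional mean of $(2y_t^*-1)\zeta_t$ lies within $\beta_t$ of $\rho/2$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
$$\mathbb E_t\xi_t\le1-\eta(\rho/2-\beta_t)+\eta^2,\qquad\mathbb E_t[-\log\xi_t]\le\eta(\rho/2+\beta_t).\tag{4}$$

### A.2 Counting swings

A *$\theta$-swing* is an interval $[u,t]$ with $u<t\le T$ such that some $G\subseteq\mathcal H$ has $w_u(G)\le\theta$ and $w_t(G)\ge1/2$. Put $\tau_0=1$. Let $\tau_{j+1}$ be the first $t$ for which $[\tau_j,t]$ contains a swing, or $\infty$ if there is none. Let $\Gamma$ count the finite $\tau_j$ with $j\ge1$.

The learner knows before round $t$ whether $t$ is one of these times. For a swing $[u,t]$, considering the last $\tau_j\le u$ shows that
$$(u,t]\ \text{ contains some }\tau_j\text{ with }j\ge1.\tag{5}$$

**Lemma A.1** (Swing count). *For pair updates and $0<\theta\le2^{-8}$,*
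$$\mathbb E\Gamma\le\frac{4\log N+4+2\kappa}{\log(1/\theta)}.$$

*Proof.* Let $\tilde Z_t(h)=Z_t(h)\exp(-\frac12\sum_{u<t}\kappa_u)$, and let $\tilde Z_t$ be its sum over $h$. Each $\tilde Z_t(h)^2$ is a supermartingale, because $\mathbb E_t\xi_t^2\le e^{\kappa_t}$. So is $\tilde Z_t^2$, because $(1-e_t+e_t\xi_t)^2\le1-e_t+e_t\xi_t^2$.

Condition on the history at a finite $\tau=\tau_j$. For $t\ge\tau$, define
$$m_t(h)=\min_{\tau\le u\le t}\tilde Z_u(h),\qquad V_t=\sum_h\Big(\frac{\tilde Z_t(h)^2}{m_t(h)}+m_t(h)\Big),\qquad Z^*=\max_{t\ge\tau}\tilde Z_t.$$
The function $m\mapsto z^2/m+m$ is minimized at $m=z$. Updating a running minimum therefore never increases its term, so
$$V_{t+1}\le\sum_h\big(\tilde Z_{t+1}(h)^2/m_t(h)+m_t(h)\big).$$
Hence $V_t$ is a supermartingale, with $V_\tau=2\tilde Z_\tau$. Ville's inequality gives $\mathbb P(Z^*\ge v\tilde Z_\tau)\le v^{-2}$, so $\mathbb EZ^*\le2\tilde Z_\tau$.

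Suppose $t=\tau_{j+1}$ is finite, with witnesses $u\ge\tau$ and $G$. By Cauchy–Schwarz,
$$\tfrac12\tilde Z_t\le\sum_{h\in G}\tilde Z_t(h)\le\Big(V_t\sum_{h\in G}m_t(h)\Big)^{1/2}\le(V_t\,\theta\tilde Z_u)^{1/2}\le(\theta V_tZ^*)^{1/2}.$$
Optional stopping and a second use of Cauchy–Schwarz give, conditionally,
$$\mathbb E\big[\tilde Z_{\tau_{j+1}};\ \tau_{j+1}<\infty\big]\le4\sqrt\theta\,\tilde Z_\tau\le\theta^{1/4}\tilde Z_\tau.$$

Thus $W_j=\theta^{-j/4}\tilde Z_{\tau_j}\mathbf 1\{\tau_j<\infty\}$ is a nonnegative supermartingale with $W_0=N$. Ville's inequality gives $\mathbb E\log\max_jW_j\le\log N+1$. Since $Z_t\ge1$, we also have $\log W_\Gamma\ge\frac\Gamma4\log(1/\theta)-\frac12\sum_t\kappa_t$. Taking expectations proves the lemma. ∎

## B Upper Bounds for Thresholds

### B.1 Proof of Proposition 3.2

**The learner.** Put $\theta=2^{-8}D^{-1/2}$ and $b=\lceil8D/\rho\rceil$. Deploy $p_t=h_{c_t}$, where $c_1$ is a median of $w_1$. For $t\ge2$:

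- If $w_t\{a\ge c_{t-1}\}<\theta/4$, move down to the largest $c$ with $w_t\{a\ge c\}\ge\theta$.
- If $w_t\{a\le c_{t-1}\}<\theta/4$, move up to the smallest $c$ with $w_t\{a\le c\}\ge\theta$.
- Otherwise keep $c_t=c_{t-1}$.

The two triggers are exclusive. A downward move leaves $w_t\{a>c_t\}<\theta$, and an upward move leaves $w_t\{a<c_t\}<\theta$. So both $\{a\ge c_t\}$ and $\{a\le c_t\}$ always have weight at least $\theta/4$. Whenever $h_{c_t}$ errs, every hypothesis in one of these sets errs, and thus $e_t\ge\theta/4$.

Call round $t$ *settled* if $p_u(x_t)=p_t(x_t)$ for all rounds $u\in[t-b,t]$. Update only on settled rounds. Use the pair $(\rho/8,\rho/2)$ if $p_t(x_t)=0$, and $(1-\rho/2,1-\rho/8)$ otherwise. By Markov's inequality, the source is more than $b$ rounds old with probability at most $\rho/8$. The pair is therefore valid, and its gain is at least $\rho/16$. By (3), the expected number of errors on settled rounds is at most $128s/(\rho\theta)$.

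**Errors on unsettled rounds.** An *overshoot* is a downward move ending below the target cutoff $a^*$, or an upward move ending above it. Suppose round $t$ is unsettled and the learner errs. Then some move in $(t-b,t]$ changed the prediction at $x_t$ from right to wrong, and such a move is an overshoot. So each overshoot accounts for at most $b$ of these errors.

Split the moves into maximal runs in one direction. Suppose a downward move to $c$ at time $u$ is followed by an upward move at time $t$. Then $w_u\{a>c\}<\theta$ and $w_t\{a>c\}>1/2$, so $[u,t]$ is a swing. The opposite reversal is symmetric. Distinct reversals have disjoint intervals $(u,t]$, so by (5) there are at most $1+\Gamma$ runs.

**Overshoots within a run.** After the first overshoot of a run, all its later moves are overshoots. Call these later moves *repeated*. We claim that after a repeated move, the run continues with conditional probability at most $1/3$.

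By symmetry, consider a repeated move from $c$ down to $c'$ at time $u$, so that $c'<c<a^*$. Put
$$G_0=\{a<c'\},\qquad G_1=\{c'\le a<c\},\qquad O_t=w_t(G_0)/w_t(G_1).$$
The move rule gives $w_u(G_1)>3\theta/4$ and $w_u(G_0)\le1-\theta$. The process $O_t$, for $t\ge u$, is a supermartingale. To see this, note that $\mathbb E_t\xi_t\le1$ and consider three cases.

- If $x_t\ge a^*$, the ratio is unchanged.
- If $x_t<c'$, it is multiplied by $1-f+f\xi_t$, where $f$ is the fraction of the weight of $G_0$ that errs.
- If $c'\le x_t<a^*$, it is multiplied by $\xi_t/(1-f+f\xi_t)$, where $f$ is the fraction of the weight of $G_1$ that errs. This factor is increasing and concave in $\xi_t$ and equals one at $\xi_t=1$. Jensen's inequality bounds its mean by one.

Continuing the run requires $O_t>(1-\theta/4)/(\theta/4)\ge3O_u$. Ville's inequality proves the claim.

Let $R$ count repeated moves. Each is either the first repeated move of its run or directly follows another. So $\mathbb ER\le1+\mathbb E\Gamma+\frac13\mathbb ER$, and the expected number of overshoots is at most $\frac52(1+\mathbb E\Gamma)$. Lemma A.1 with $\kappa=0$ now gives
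$$\mathbb EL_T\lesssim\frac{\sqrt D\,s}\rho+\frac D\rho\Big(1+\frac s{\log 2D}\Big)\lesssim T_D,$$
where the last step uses $D\le K$. ∎

### B.2 Proof of Proposition 3.3

**The learner.** Put $\theta=\alpha/M$ and $b=\lceil2D\rceil$. Define $\phi(q)=\min\{Mq,1/2\}$ for $q\le1/2$, and $\phi(q)=1-\phi(1-q)$ for $q>1/2$. This map is nondecreasing, and $|\phi(q)-v|\le M|q-v|$ for $v\in\{0,1\}$.

Round $t$ is *clipped* if $(t-b,t]$ contains some $\tau_j$ with $j\ge1$. Deploy $\phi(q_t(x))$, projected onto $[\alpha,1-\alpha]$ on clipped rounds. These scores are nondecreasing in $x$, so they are proper. At most $b\Gamma$ rounds are clipped, and hence
$$L_T\le M\sum_te_t+\alpha b\,\Gamma.\tag{6}$$

At a fixed input, two rounds $u<t\le u+b$ cannot have one score below $\alpha$ and the other above $1-\alpha$. If they did, both would be unclipped, and one label would have weight below $\theta$ at time $u$ and above $1/2$ at time $t$. By (5), round $t$ would then be clipped.

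So the scores at $x_t$ from the previous $b$ rounds are all at most $1-\alpha$, or all at least $\alpha$. In the first case, update with the pair
$$\Big(\frac12-\frac{3\alpha}{16},\ \frac12-\frac\alpha{16}\Big).$$
Otherwise use its reflection about $1/2$. The gain is at least $\alpha^2/128$.

**Validity.** Round one is truthful, so its pair is valid. Suppose $\mathsf a_t\le D$, and consider the first case. The source is at most $b$ rounds old with probability at least $1/2$, so the mean replayed score is at most $1-\alpha/2$. The assumption on $\alpha$ gives $\rho\ge1/2-\alpha/16$. Under label one, the feedback mean is at least $\rho$. Under label zero, it is at most
$$\Big(\frac12+\frac\alpha{16}\Big)\Big(1-\frac\alpha2\Big)\le\frac12-\frac{3\alpha}{16}.$$
Thus the pair is valid. The second case is symmetric.

Now suppose $\rho=1/2$ and $\mathsf a_t>D$. The feedback mean is still at most $1/2$ under label zero and at least $1/2$ under label one. It is therefore within $\alpha/4$ of a valid mean. The two possible values of $\xi_t^2$ differ by $O(\alpha)$, so $\kappa_t=O(\alpha^2)$.

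Hence $\kappa=0$ under age bound $D$, and $\kappa\lesssim\alpha^2U$ in the second setting of the proposition. Substituting (3) and Lemma A.1 into (6) proves both claims. ∎

## C Lower Bound by Renewing Two Predictors

### C.1 The prior and the adversary

Put $b=\lceil1/(2\rho)\rceil$, so that $(b-1)\rho<1/2$ and $b\rho\le1$. Fix positive integers $m,d,h,P$, write $n=mb$, and assume
$$dh\le n,\qquad1+3Pn\le T,\qquad(4m^22^d)^P\le K-1.\tag{7}$$

**Targets.** A *digit* is a triple $(I,J,B)\in[2m]\times[2m]\times\{0,1\}^d$. Order digits lexicographically, with $I$ increasing, $J$ decreasing, and bit one before bit zero. Identify strings of $P$ digits, in lexicographic order, with the cutoffs $2,3,\dots$. Draw the target uniformly from these strings before play.

An *idle* round queries $x=1$, whose label is zero for all these targets. Round one is idle. It is followed by $P$ phases, one for each digit, and then by idle rounds. Each phase has three parts of $n$ rounds. The source is $S_t=t-1$ unless stated otherwise.

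Fix a phase and the earlier digits, and let $(I,J,B)$ be the current digit. For $\sigma\in\{0,1\}^{k-1}$ with $k\le d$, let $x(i,j,\sigma)$ be the largest cutoff that has the given earlier digits and whose current digit begins with $(i,j,\sigma,1)$. This is a legal query. Its label does not depend on later digits, and it equals

- $0$ if $I>i$;
- $1$ if $I=i$ and $J>j$;
- $B_k$ if $(I,J,B_{<k})=(i,j,\sigma)$.

The *test points* are $X_k=x(I,J,B_{<k})$. Let $X$ be a test point with an independent uniform index. Given the earlier digits, let $\mu_i$ be the law of $X$ given $I=i$. Let $\mu_{i,j}$ be its law given $(I,J)=(i,j)$.

**Part one.** Index the rounds lexicographically by $(i,r)\in[m]\times[b]$, and draw $R$ uniformly from $[b]$. Each round $(i,r)$ before $(I,R)$ queries a fresh sample from $\mu_i$. The predictor submitted on round $(I,R)$ is marked $p^-$. That round and the rest of the part are idle. If $I>m$, no predictor is marked.

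**Part two.** Do the same with $J$, an independent offset $R'$, and the laws $\mu_{I,j}$. The marked predictor is $p^+$.

**Part three.** Query each of $X_1,\dots,X_d$ in turn for $h$ rounds, and then idle. If both marks exist, put $\delta_k=p^-(X_k)+1-p^+(X_k)$. If also $\delta_k\le1/2$, set
$$\omega_k=\min\Big\{1,\ \frac\rho{(1-\rho)(1-\delta_k)}\Big\}.$$
In all other cases set $\omega_k=0$. On each round of test $k$, with probability $\omega_k$, replay $p^-$ if $B_k=1$ and $p^+$ if $B_k=0$. Otherwise replay $p_{t-1}$.

We have $\omega_k\le4\rho$, and both marks are at most $3n$ rounds old. Therefore
$$\mathsf a_t\le1+12\rho n\le13m,\tag{8}$$
and $S_t=t-1$ outside the $Pdh$ test rounds.

### C.2 The loss in one phase

**Lemma C.1.** *Fix any improper learner and any phase. Let $L_{\rm build}$ be the expected loss in its first two parts, and $L_{\rm test}$ the expected loss in its third. If $L_{\rm build}\le n/64$, then*
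$$L_{\rm test}\ge\frac d{128}\min\Big\{h,\frac1{24\Delta^2}\Big\},\qquad\text{where }\ \Delta=\Big(2\rho-1+\frac{32L_{\rm build}}n\Big)_+.\tag{9}$$
*In all cases, $L_{\rm build}+L_{\rm test}\gtrsim\min\{dh,\ r_\rho(n,d)\}$.*

*Proof.* The *record* consists of the learner's seed, the earlier digits, and all queries and feedback labels so far. At the start of the phase, the current digit is independent of the record.

*Step 1: small loss gives extreme marks.* Let $A_{i,r}$ be the event that none of the rounds $(i,1),\dots,(i,r-1)$ in part one is audited. Let $E_1$ be the event that $I\le m$ and $A_{I,R}$ holds. Define $E_2$ in the same way for part two. These events are used only in the analysis. They are independent, and each has probability at least $1/4$. So $E=E_1\cap E_2$ has probability at least $1/16$.

Fix $(i,r)$, and consider the law of the record before round $(i,r)$, restricted to $A_{i,r}$. This sub-probability law is the same given $I>i$ as given $(I,R)=(i,r)$ and any value of $(J,B)$. In both cases, the queries are samples from the same laws, all true labels before round $(i,1)$ of this part are zero, and all feedback from that round onward is replayed from the preceding predictor.

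It follows that $(J,B)$ is uniform given $E_1$, $I$, $R$ and the record after part one. Let $p_{i,r}$ be the predictor on round $(i,r)$, and let $L_1$ be the expected loss in part one. The same identity gives
$$\mathbb E[\mathbf 1_{E_1}p^-(X)]=\frac1{2n}\sum_{i,r}\mathbb E\Big[\mathbf 1_{A_{i,r}}\int p_{i,r}\,d\mu_i\ \Big|\ I>i\Big]\le\frac{L_1}n.$$
The inequality holds because, when $I>i$, the integral is the conditional expected loss of the round, and $\mathbb P(I>i)\ge1/2$.

Condition on $E_1$, $I$, $R$ and the record after part one, and repeat the argument for part two with the labels exchanged. This bounds $\mathbb E[\mathbf 1_E(1-p^+(X))]$ by the expected loss of part two divided by $n$. It also shows that $B$ is uniform given $E$, $I$, $J$, both offsets and the record after part two. Adding the two bounds,
$$\frac1d\sum_k\mathbb E[\mathbf 1_E\delta_k]\le\frac{L_{\rm build}}n.$$
Let $F_k=E\cap\{\delta_k\le32L_{\rm build}/n\}$. Markov's inequality gives $\sum_k\mathbb P(F_k)\ge d/32$. If $L_{\rm build}=0$, this follows from $\delta_k\ge0$.

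*Step 2: extreme marks hide a bit.* Assume $L_{\rm build}\le n/64$, so that $\delta_k\le1/2$ on $F_k$. Condition on $E$, $I$, $J$, both offsets, $B_{<k}$ and the record before test $k$. These determine $F_k$. They leave $B_k$ fair, because earlier tests do not use it.

On $F_k$, at any common history within the test, the feedback means $\pi_1,\pi_0$ under the two values of $B_k$ satisfy
$$\pi_1-\pi_0=\rho-(1-\rho)\omega_k(1-\delta_k)=\big(2\rho-1+(1-\rho)\delta_k\big)_+\le\Delta.$$
If this difference is zero, the two observation laws coincide, and every round costs $1/2$ on average.

Otherwise $\omega_k=1$, so the labels are i.i.d. under each value of $B_k$. Also $\rho>(1-\rho)/2$, so $\pi_1$ and $1-\pi_0$ are both at least $\rho>1/3$. The Hellinger affinity of one observation is therefore at least
$$1-\frac{\Delta^2}2\Big(\frac1{\pi_1}+\frac1{1-\pi_0}\Big)\ge1-3\Delta^2.$$
After $i$ observations, the total variation distance is at most $\sqrt{6i\Delta^2}$. Whenever $i\le1/(24\Delta^2)$, the next prediction has average loss at least $1/4$.

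In both cases, the test costs at least $\frac14\min\{h,1/(24\Delta^2)\}$ on $F_k$. Summing over $k$ proves (9).

*Step 3: balancing.* Let $L=L_{\rm build}+L_{\rm test}$. We may assume $L<dh/128\le n/128$. Then (9) applies and forces $\Delta>0$ and $L\Delta^2\gtrsim d$.

If $\rho\le1/2$, the first fact gives $L>(1-2\rho)n/32$. The second gives $L^3\gtrsim dn^2$, because $\Delta\le32L/n$. If $\rho>1/2$, then $\Delta\le2\max\{2\rho-1,32L/n\}$, so
$$L\gtrsim\min\{d/(2\rho-1)^2,\ (dn^2)^{1/3}\}.$$
In both cases $L\gtrsim r_\rho(n,d)$. ∎

### C.3 Proof of Proposition 3.4

We may assume $\varepsilon\le1/4$. Put $T'=\min\{T,T_D\}$. If $\min\{U,T'\}\le20s/\rho$, then Fact 2.1(b) forces loss $\Omega(\min\{U,T'\})$, which suffices.

Otherwise $D>13$ and $\rho T'>13$. With $n=mb$, choose
$$m=\Big\lfloor\frac{\min\{D,\rho T'\}}{13}\Big\rfloor,\qquad P=\min\Big\{\Big\lfloor\frac{T'}{4n}\Big\rfloor,\Big\lceil\frac s{8\log D}\Big\rceil\Big\},$$
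$$d=\min\Big\{n,\Big\lceil\frac{\varepsilon s}P\Big\rceil\Big\},\qquad h=\Big\lfloor\min\Big\{\frac nd,\frac U{Pd}\Big\}\Big\rfloor.$$

**Feasibility.** We have $\min\{D/\rho,T'\}/52\le n\le T'/13$, so $P\ge1$. Also $Pd\le\varepsilon s+P\le2s<U$, so $h\ge1$. The first two conditions in (7) follow from the definitions.

For the third, either $P=1$ or $P\le s/(4\log D)$. In both cases $D^{2P}\le K^{1-2\varepsilon}$. Hence
$$(4m^22^d)^P\le(8m^2)^PK^\varepsilon\le\tfrac12D^{2P}K^\varepsilon\le K-1.$$
By (8), the age is at most $D$, and old sources are used on at most $Pdh\le U$ rounds.

**Total loss.** If the first entry defines $P$, then $Pn\ge T'/8$. Otherwise $P\ge\max\{1,s/(8\log D)\}$, and the lower bound on $n$ gives $Pn\ge T'/416$. Since $T'>20s$, it follows that $Pd\gtrsim\varepsilon s$. Finally, $Pdh\ge\frac12\min\{Pn,U\}$.

Sum Lemma C.1 over the phases and use the homogeneity of $r_\rho$. Under the prior,
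$$\mathbb EL_T\gtrsim\min\{Pdh,\ r_\rho(Pn,Pd)\}\gtrsim_\varepsilon\min\{U,\ r_\rho(T',s)\}.$$
The prior is independent of the learner's seed, so some fixed target attains this loss. ∎

## D Proofs for Weakened Age Bounds

### D.1 Proof of Theorem 4.1

The assumptions give $y\ge2$.

**Lower bounds.** Let $\gamma=2/5$ if $\rho=1/2$, and $\gamma=1/2$ if $\rho<1/2$. Apply Proposition 3.4 with age bound $D'$ and count $U$, where
$$D'=\min\{T,\ y^{1-\gamma}(\log y)^\gamma\}\ge1,\qquad U=\frac{DT}{2D'}\ge\frac s2\Big(\frac y{\log y}\Big)^\gamma.$$
The total age is at most $T+UD'\le DT$, so this adversary is admissible.

If $D'=T$, then $T_{D'}\ge T$. Otherwise $\log 2D'\le2\log y$, which gives $T_{D'}\ge s(y/\log y)^{1-\gamma}$. Now use $r_{1/2}(n,s)=n^{2/3}s^{1/3}$ for $n\ge s$, and $r_\rho(n,s)\ge(1-2\rho)n$ for $\rho<1/2$. In either case, the loss is at least a constant times
$$\min\{r_\rho(T,s),\ s(y/\log y)^\gamma\}.$$
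This gives both stated lower bounds.

**Upper bound at $\rho=1/2$.** Fact 2.1(a) gives the first term. For the second, apply Proposition 3.3 with $M=1$ and age parameter $D'$, where
$$\alpha=2^{-8}\Big(\frac{\log y}y\Big)^{1/5},\qquad D'=\alpha^{-3}\log(1/\alpha).$$
At most $U=DT/D'$ rounds have age above $D'$. Since $\log(1/\alpha)\asymp\log y$,
$$\alpha^2U=\frac{sy\,\alpha^5}{\log(1/\alpha)}\lesssim s.$$
The loss is therefore $O(s/\alpha^2)=O(s(y/\log y)^{2/5})$.

**Upper bound for $\rho<1/2$.** We retune the learner of Anonymous (2026, Theorem K.1). Deploy $q_t$, and use centered updates with $\eta=y^{-1/2}$ from round two. Each update changes $w_t$ by at most $\eta$ in total variation, so $\beta_t\le\eta\mathsf a_t$. By (2) and (4),
$$\frac{\eta\rho}2\,\mathbb E\sum_{t\ge2}e_t\le s+\eta^2\,\mathbb E\sum_{t\ge2}(\mathsf a_t+1)\le3s.$$
Thus $\mathbb EL_T\le1+6\sqrt{DTs}/\rho$. Also $L_T\le T$. ∎

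### D.2 Proof of Corollary 4.2

Use Appendix C with $P=1$, $m=n=\lfloor D/13\rfloor$, $d=\min\{n,\lceil\varepsilon s\rceil\}$ and $h=\lfloor n/d\rfloor$. Conditions (7) hold because $1+3n\le D\le T$ and $4m^22^d\le8m^2K^\varepsilon\le K/2$. Also $d\gtrsim\varepsilon s$, and the age is at most $D$.

The first two parts, followed by idle rounds, form an adversary with age bound one. Hence $L_{\rm build}\le A$. If $L_{\rm build}>n/64$, the loss is already $\Omega(D)$. Otherwise (9), with $\Delta\le32A/n$, gives $L_{\rm test}\gtrsim\min\{n,dn^2/A^2\}$. ∎

## E Proper Learning of Finite Classes

### E.1 Upper bound in Theorem 5.1

**The learner.** Deploy $Q_1=w_1$, and thereafter
$$Q_{t+1}\in\arg\min_Q\ \{\mathrm{KL}(Q\|w_{t+1})+\mathrm{TV}(Q,Q_t)\}.$$
Call round $t\ge2$ *usable* if $\mathrm{TV}(Q_u,Q_t)\le\rho(t-u)/(4D)$ for all $u<t$. Make a centered update with $\eta=\rho/8$ on usable rounds, and skip all others.

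We have $Q_t\le3w_t$ pointwise. Suppose instead that $Q_t(h)>3w_t(h)$, and choose $h'$ with $Q_t(h')<w_t(h')$. Moving a little mass from $h$ to $h'$ lowers the divergence at rate more than $\log 3$. It raises the total variation at rate at most one, contradicting minimality. Hence $\ell_t\le3e_t$.

**Usable rounds.** On these rounds $\beta_t\le\rho\mathsf a_t/(4D)\le\rho/4$. By (4), $\mathbb E_t\xi_t\le1-\rho^2/64$ and $\mathbb E_t[-\log\xi_t]\le\rho^2/8$. Inequality (2) gives
$$\mathbb E\sum_{t\text{ usable}}\ell_t\le\frac{192\log N}{\rho^2}.\tag{10}$$

**Total movement.** Let $\Psi_t=\mathrm{KL}(Q_t\|w_t)$. Comparing the minimizer with the candidate $Q_t$,
$$\mathrm{TV}(Q_{t+1},Q_t)+\Psi_{t+1}-\Psi_t\le\sum_hQ_t(h)\log\frac{w_t(h)}{w_{t+1}(h)}=\log(1-e_t+e_t\xi_t)-\ell_t\log\xi_t.$$
The right side vanishes on skipped rounds. On usable rounds, its conditional mean is at most $\ell_t\rho^2/8$. Since $\Psi_1=0$, (10) gives
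$$\mathbb E\sum_t\mathrm{TV}(Q_{t+1},Q_t)\le24\log N.$$

**Unusable rounds.** We use the discrete rising-sun argument. Take the last unusable round $t\ge2$ and a witness $u<t$. Then take the last unusable round in $[2,u]$, and continue. The resulting intervals $(u,t]$ are disjoint and cover all unusable rounds after the first. Each has length at most $4D/\rho$ times the movement of $Q$ between its endpoints. Altogether,
$$\mathbb EL_T\le1+\frac{192\log N}{\rho^2}+\frac{96D\log N}\rho.$$
Together with $L_T\le T$, this proves the upper bound. ∎

### E.2 Lower bound in Theorem 5.1

For $\mathcal U_N$, the score $p_t(x)$ is the mass $Q_t(x)$. An idle round now queries the empty set. Querying $\{1\}$ first, with the target uniform on $\{1,2\}$, costs $1/2$. We may therefore assume $T\ge4$. It suffices to force each of the two terms separately.

**The term $\rho^{-2}\log N$.** Call a distribution *heavy* if it has an atom of mass above $1/100$. Always use $S_t=t-1$, and idle on round one. On later rounds:

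- If $Q_t$ is heavy, query the singleton of such an atom.
- If neither $Q_t$ nor $Q_{t-1}$ is heavy, query a *balanced* set, one whose mass lies in $[1/4,3/4]$ under both.
- Otherwise idle.

A balanced set exists. Under a distribution that is not heavy, the mass of a uniformly random set has mean $1/2$ and variance at most $1/400$. By Chebyshev's inequality, it leaves $[1/4,3/4]$ with probability at most $1/25$.

Let $n=\min\{T,\lfloor\log N/(100\rho^2)\rfloor\}$. The assumptions give $4\le n\le\sqrt N$. Every idle round $t\ge3$ follows a singleton query, so at least $(n-2)/2\ge n/4$ of the first $n$ rounds are not idle. Let $H_a$ be the event that $\{a\}$ is queried in these $n$ rounds. If the target is $a$ and $H_a$ fails, each of these non-idle rounds costs at least $1/100$.

The query rule does not use the target. Let $\mathbb P_0$ be the law of the first $n$ rounds when every true label is replaced by zero. Since $\sum_a\mathbb P_0(H_a)\le n$, some $a$ has $\mathbb P_0(H_a)\le N^{-1/2}$. Fix this target.

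Let $\mathbb P'$ use its labels on balanced queries and zero on all others. The true law and $\mathbb P'$ agree until $\{a\}$ is queried, so they give $H_a$ the same probability. On a balanced round, the feedback mean under $\mathbb P_0$ lies in $[9/40,3/4]$, and the mean under $\mathbb P'$ differs by at most $\rho$. The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le6n\rho^2$. By data processing,
$$\mathbb P'(H_a)\le\frac{6n\rho^2+\log2}{\frac12\log N}\le\frac12.$$
The expected loss is thus at least $n/800$.

**The term $D\rho^{-1}\log N$.** If $D\le1/\rho$, the previous term dominates. Otherwise put
$$n=\min\{T,\lfloor D/(18\rho)\rfloor\}\ge4,\qquad P=\min\{\lfloor T/n\rfloor,\lfloor\log_{16}N\rfloor\}.$$
Draw the target uniformly from strings of $P$ digits $(I,B)\in[8]\times\{0,1\}$, and run one phase of $n$ rounds per digit. Rounds after the last phase are idle. The source is $t-1$ unless stated otherwise.

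In a phase, let $V$ be the set of strings that agree with the earlier digits and with $I$. Let $V_0,V_1$ be its halves according to $B$. Idle on the first round, and call the submitted distribution $Q^-$. It is independent of the current digit given the earlier ones, so $\mathbb EQ^-(V)\le1/8$. With probability at least $1/2$, we have $Q^-(V)\le1/4$. If this fails, idle for the rest of the phase.

If it holds, query $V$ up to and including the first round whose distribution $Q^+$ has $Q^+(V)>1/2$, or until the phase ends. Each earlier query of $V$ costs at least $1/2$. Nothing so far depends on $B$.

If $Q^+$ appears, take the first $i$ with $\Delta:=Q^+(V_i)-Q^-(V_i)\ge1/8$, and query $V_i$ for the rest of the phase. With probability
$$\omega=\frac\rho{(1-\rho)\Delta}\le9\rho,$$
replay $Q^-$ if the label is one and $Q^+$ if it is zero. Otherwise replay the preceding predictor. The age is at most $1+9\rho n\le D$. The two feedback means differ by $\rho-(1-\rho)\omega\Delta=0$. So $B$ stays fair, and each of these rounds costs $1/2$ on average.

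No phase uses later digits. Each therefore has expected loss at least $(n-2)/4\ge n/8$. The total is at least
$$Pn/8\gtrsim\min\{T,\ D\rho^{-1}\log N\},$$
and some fixed target attains it. ∎
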